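# Filtering Directed Path Constraints up to a Constant Number of Visits per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-based filtering for simple paths in directed graphs is NP-hard when arcs are required, and also when the costs admit negative cycles. We show that the standard cut relaxation has a provable filtering power in both situations if supporting paths may visit each node a constant number of times. For every $\varepsilon>0$ there is a constant $k$ such that every solution $x$ of the relaxation has two roundings. Each visits every node at most $k$ times and contains all required arcs. For non-negative costs, the first costs at most $k$ times as much as $x$. The second is random and contains each node or arc $a$ with probability at least $x(a)^{1+\varepsilon}/k$. In particular, one can compute in polynomial time an upper bound on the longest simple directed path that a path with at most $k$ visits per node attains up to a factor $kn^{\varepsilon}$, counting distinct nodes. The filtering takes polynomial time. For the supporting paths we prove existence only.

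**Keywords:** shorter path constraints, relaxed consistency, negative cycles, longest paths, integrality gaps

## 1 Introduction

Many column generation methods repeatedly search for a cheap simple path. Branching decisions force arcs onto this path, and dual prices turn arcs into sources of profit. In directed graphs, either effect makes the problem hard. It is NP-complete to decide whether a simple path through one given arc exists [8]. Unless P = NP, longest simple paths cannot be approximated within $n^{1-\varepsilon}$ [5].

Sellmann [17] proposed to measure the filtering of shorter path constraints against *$k$-simple* paths, which visit each node at most $k$ times. He gave efficient algorithms based on 2-simple paths. His relaxations test the required arcs one at a time, and they exclude negative cycles. This raises the question of how much a polynomial-time filter can certify about $k$-simple paths, for a constant $k$, without these restrictions.

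We study this question for the linear program with generalized cutset inequalities (see [19]). Add a return arc from the sink to the source. Our main result, Theorem 1, rounds every solution $x$ to a random closed $k$-simple path. This path uses each arc $e$ at most $kx(e)$ times in expectation, and it visits each node $v$ with probability at least $x(v)^{1+\varepsilon}$. Here $k=2^{O(1/\varepsilon)}$ depends neither on the graph nor on the number of required arcs. Nodes of value 1 are always visited. The main point is that the theorem also covers optional nodes, at all scales of $x$ at once.

Earlier work treats parts of this question. Without a limit on repeated visits, constant factors are known for asymmetric tours [18], for paths [12], and recently for directed orienteering [6]. If *all* nodes are required, a constant number of visits follows from the strong thin tree theorem [16] by the method of [2]. Degree-bounded tours through a prescribed subset of an undirected graph are studied in [14]. We know of no earlier result that rounds optional nodes in general directed graphs with a constant number of visits and a loss of only $n^\varepsilon$.

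Two parts of our proof adapt recent methods. The halving of tree packings and the use of a fixed point come from [16], which builds on Anari and Oveis Gharan [3]. The discrepancy argument is that of Guo, Fang and Lu [10]. We need modified versions of both, and we prove them in full.

Section 2 collects notation and cited results. Section 3 states the main theorem and derives its consequences for filtering. Section 4 proves a statement on undirected tree packings, which Section 5 uses to round directed flows.

## 2 Definitions and Known Results

**Definition 1.** *A* path *may repeat nodes and arcs. It is* $k$-simple *if it visits every node at most $k$ times. On a closed path, the common first and last node counts as one visit.*

We write $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering $S$, and $\delta(S)$ for the undirected cut. Circulations are non-negative, and $x(v)$ is the flow through node $v$. An integral circulation with connected support is traversed by a closed path, and we identify the two.

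For weights $w\ge0$ on the node pairs, $L_w=\sum_g w_gb_gb_g^T$ is the Laplacian, where $b_g$ is the signed incidence vector of $g$. The effective resistance of a connected pair is $R_w(g)=b_g^TL_w^+b_g$. It is non-increasing and convex in $w$. Multigraphs are identified with their weight vectors.

A multigraph is *$r$-packed* if it has $r$ edge-disjoint spanning trees. Directions and loops are ignored here, and a single node is $r$-packed. We use the following results.

- **(F1)** [15] A multigraph is $r$-packed iff every partition into $p$ parts is crossed by at least $r(p-1)$ edges. The following consequences are standard (see [16, Section 2]). For an edge set $F$, the maximal node sets on which $F$ is $q$-packed form a partition $\mathcal P(F)$. It becomes coarser when $F$ grows. If it has $p\ge2$ parts, fewer than $q(p-1)$ edges of $F$ cross it.
- **(F2)** [9, 11] Any node of an Eulerian digraph can be split off completely while preserving the arc-connectivities between all other nodes.
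- **(F3)** [1, Theorem 3] There is a constant $C_1\ge1$ such that the following holds for all sufficiently small $\gamma>0$. A graph with $N$ nodes and total weight $w$ can be partitioned, cutting weight at most $\gamma w$, so that all resistances within each induced part are at most $C_1N/(\gamma^3w)$.
- **(F4)** [13] For vectors $u_i$ and independent, finitely supported random variables $\xi_i$, some outcome satisfies
$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)u_iu_i^T\Big\|\le4\Big\|\sum_i\mathrm{Var}(\xi_i)(u_iu_i^T)^2\Big\|^{1/2}.$$
- **(F5)** [12] There is a constant $C_2$ with the following property. Let $c\ge0$, and let $x$ be a unit $s$-$t$ flow that sends at least one unit into every non-empty set avoiding $s$ and $t$. Then the support of $x$ contains an $s$-$t$ path through all nodes of cost at most $C_2\,c^Tx$.

## 3 Shorter Path Constraints

Let $G=(V,E)$ be a digraph with $n$ nodes, $m$ arcs, rational costs $c$, source $s$ and sink $t$. We may assume that no arc enters $s$ or leaves $t$. The *shorter path constraint* [17] has a binary variable for each arc. It demands that the chosen arcs form a simple $s$-$t$ path of cost less than a bound $B$.

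A *domain* $D$ declares some arcs required and some forbidden. A path *respects* $D$ if it contains all required arcs and no forbidden arc. For a lower bound $L$, the constraint is *relaxed $L$-consistent* if fixing any one variable to any of its remaining values gives $L<B$.

Let $G^+$ be $G$ with the return arc $(t,s)$.

**Definition 2.** *Let $Q$ be the set of circulations $x$ in $G^+$ with value 1 on the return arc and*
$$x(\delta^-(S))\ge x(v)\qquad\text{for all } v\in S\subseteq V\setminus\{s\}.$$
*Let $Q(D)$ consist of those $x\in Q$ that are 1 on required arcs and 0 on forbidden arcs. Put $L_3(D)=\min\{c^Tx\mid x\in Q(D)\}$, where the return arc costs nothing.*

The set $S=V\setminus\{s\}$ shows that $x(v)\le1$.

**Lemma 1.** *For arbitrary costs, $L_3(D)$ is a lower bound on the cost of every simple $s$-$t$ path respecting $D$. Relaxed $L_3$-consistency can be achieved in polynomial time.*

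**Proof:** Such a path, together with the return arc, lies in $Q(D)$. The inequalities can be separated by minimum cut computations. We test all values, delete those that fail, and repeat. This takes $O(m^2)$ linear programs. □

Our main result is proved in Section 5.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is $k=2^{O(1/\varepsilon)}$ with the following property. For every digraph and every rational $x\in Q$, there is a random closed $k$-simple path in $G^+$ that*

1. *contains each node or arc $a$ with probability at least $x(a)^{1+\varepsilon}$, and*
2. *uses each arc $e$ at most $kx(e)$ times in expectation.*

Subdividing an arc $e$ by a new node preserves membership in $Q$. Indeed, a set containing the new node either contains an end of $e$ or is entered by the flow on $e$. So we may subdivide all arcs of $G$ and prove statements about visits for nodes only.

For paths that do not use the return arc, we obtain

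**Theorem 2.** *For every $\varepsilon\in(0,1]$ there is a constant $k$ such that the following holds for every digraph, every domain $D$ and every rational $x\in Q(D)$.*

- *(a) If $c\ge0$, some $k$-simple $s$-$t$ path in $G$ respects $D$ and costs at most $k\,c^Tx$.*
- *(b) There is a random $k$-simple $s$-$t$ path in $G$ that always respects $D$ and contains each node or arc $a$ of $G$ with probability at least $x(a)^{1+\varepsilon}/k$.*

The proof merges several paths into one, in the spirit of [7, 12].

**Lemma 2.** *Let $P_1,\dots,P_h$, with $h\le k$, be $s$-$t$ paths in a digraph $H$ that together visit each node at most $k$ times. Let $P_0$ be any $s$-$t$ path in $H$. Then some $(2k+1)$-simple $s$-$t$ path contains all nodes of $P_1,\dots,P_h$ that lie in strong components met by $P_0$. It uses each arc at most $k+1$ times more often than $P_1,\dots,P_h$ together.*

**Proof:** A path meets a strong component in at most one contiguous piece. Replace each piece of $P_0$ by the pieces of $P_1,\dots,P_h$ in the same component. Link these to each other, and to the entry and exit of $P_0$, by at most $h+1$ simple paths inside the component. □

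**Proof of Theorem 2:** Let $k$ be as in Theorem 1; we enlarge it at the end. Deleting the return arc from the closed path leaves $s$-$t$ paths $P_1,\dots,P_h$ with $h\le k$. They lie in the support of $x$ and cover $T=\{v\mid x(v)=1\}$.

(a) Fix an outcome of cost at most $k\,c^Tx$. Scale $x$ to integers, split off the nodes outside $T$ by (F2), scale back, and apply (F5). This gives an $s$-$t$ path $P_0$ through $T$, in the support of $x$, of cost at most $C_2c^Tx$. Lemma 2 with $H=P_0\cup\dots\cup P_h$ gives a path through $T$ of cost at most $(k+(k+1)(k+C_2))\,c^Tx$.

(b) Let $H$ be the support of $x$ in $G$. We claim that every $s$-$t$ path in $H$ meets the strong component $A$ of each $v\in T\setminus\{s\}$. Let $S$ be the set of nodes reachable from $A$ in $H$. Flow can leave $S$ only on the return arc, so $t\in S$ and exactly one unit enters $S$. At least one unit enters $A$, all of it from outside $S$. Hence every arc of $H$ that enters $S$ enters $A$, which proves the claim. Now apply Lemma 2 with $P_0$ chosen uniformly from $P_1,\dots,P_h$. □

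**Corollary 1.** *For every $\varepsilon\in(0,1]$ there is a constant $k$ with the following property. In a relaxed $L_3$-consistent constraint with $c\ge0$ or $c\le0$, every remaining value is supported by a $k$-simple $s$-$t$ path that respects the domain and that value, and*

- *costs less than $kB$, if $c\ge0$;*
- *costs less than $B/(km^\varepsilon)$, counting each arc only once, if $c\le0$.*

**Proof:** Fix the value and take an optimal $x$, so that $c^Tx<B$. The first case is Theorem 2(a). In the second case, let $\pi=-c$, and let $\Pi$ be the largest profit of a path in the distribution of Theorem 2(b). Arcs with $x(e)\ge1/m$ contribute at most $km^\varepsilon\Pi$ to $\pi^Tx$. Every arc with $x(e)>0$ satisfies $\pi_e\le\Pi$, so the other arcs contribute at most $\Pi$. Replace $k$ by $k+1$. □

**Corollary 2.** *Suppose $t$ is reachable from $s$, and let $N=\max\{\sum_vx(v)\mid x\in Q\}$. This number is computable in polynomial time, and no simple $s$-$t$ path has more than $N$ nodes. With $k$ as in Theorem 2, some $k$-simple $s$-$t$ path has at least $(N/k)(N/n)^\varepsilon$ distinct nodes.*

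**Proof:** Use Theorem 2(b). By convexity, $\sum_vx(v)^{1+\varepsilon}\ge N(N/n)^\varepsilon$. □

## 4 Tree Packings on Undirected Graphs

In this section, $H=(U,E)$ is a loopless $r$-packed multigraph with $|U|\ge2$, and $r$ exceeds a sufficiently large absolute constant. Put
$$\ell=\lfloor r^{1/10}\rfloor,\qquad q=2\lfloor(1-\ell^{-1/2})r/2\rfloor,\qquad\omega=256C_1\ell^4 .$$

**Theorem 3.** *There are weights $w\ge0$ on the pairs of $U$, all multiples of $1/64$, such that $w(\delta(S))\le3|\delta_H(S)|$ for all $S$, and the edges $e\in E$ with $R_{H+w}(e)\le28\ell^{-1/2}$ form a $q$-packed graph on $U$.*

The extraction theorem of [16] is a statement of this kind with a positive definite matrix in place of $w$. We shall route flow through $w$, so we need an actual graph whose positive weights are bounded below.

Call a partition $\mathcal P$ of $U$ *proper* if it has $p\ge2$ parts, each $q$-packed in $H$. Let $m(\mathcal P)$ be the number of crossing edges and $V(\mathcal P)$ the set of their ends. By (F1), $p\le2m(\mathcal P)/\ell^{10}$. A *grouping* for $\mathcal P$ is a forest on $V(\mathcal P)$ with at most $m(\mathcal P)/\ell$ components. Its edges may be arbitrary pairs. We prove Theorem 3 by means of three lemmas.

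### 4.1 Short Groupings

**Lemma 3.** *Let $\mathcal P_1,\dots,\mathcal P_h$ be successively coarser proper partitions with $m(\mathcal P_{i+1})\le m(\mathcal P_i)/\ell^9$. For every metric $d$ on $U$, they have groupings of total length $O(\ell^{-5})\,d(E)$.*

**Proof:** Put $\mathcal P_{h+1}=\{U\}$. For each part $A$ of $\mathcal P_i$, take a shortest Steiner tree for $A\cap V(\mathcal P_i)$ in $(U,d)$. Let $\Psi_i$ be the total length of these trees. Then $\Psi_1\le d(E)/q$ and $\Psi_{h+1}=0$.

Let $\Delta_i$ be the set of edges that cross $\mathcal P_i$ but not $\mathcal P_{i+1}$. The parts of $\mathcal P_{i+1}$ are $q$-packed. So some $J_i\subseteq\Delta_i$ with $|J_i|<|\mathcal P_i|$ and $d(J_i)\le d(\Delta_i)/q$ joins the parts of $\mathcal P_i$ into those of $\mathcal P_{i+1}$. The numbers
$$g_i=\Psi_i+d(J_i)-\Psi_{i+1}$$
are therefore non-negative, and their sum is at most $2d(E)/q$. It suffices to find a grouping for $\mathcal P_i$ of length at most $16\ell^{-5}d(\Delta_i)+144\ell g_i$. Write $m=m(\mathcal P_i)$ and $p=|\mathcal P_i|$.

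Run Kruskal's algorithm on $V(\mathcal P_i)$ until at most $m/\ell$ components remain. If it adds no edge, we are done. Otherwise, let $\theta$ be the length of the last edge. The grouping has length at most $2m\theta$, and there are more than $m/\ell$ nodes at mutual distance at least $\theta$. Discard those in $V(\mathcal P_{i+1})$, at most $2m/\ell^9$ in number. Each remaining node $u$ has an incident edge $e_u\in\Delta_i$.

If $d(e_u)>\ell^6\theta$ for at least $m/(4\ell)$ of these nodes, then $d(\Delta_i)\ge m\theta\ell^5/8$, and we are done. Otherwise at least $m/(2\ell)$ of them have $d(e_u)\le\ell^6\theta$. Colour the parts red and blue so that, for at least a quarter of these, $u$ is red and the other end of $e_u$ is blue. Keep only such nodes, and discard those that are alone in their part. This leaves a set $X$ with $|X|\ge m/(9\ell)$.

Regard the Steiner trees as disjoint continuous metric trees. Call a tree *active* if its part meets $X$. The open balls $B_u$ of radius $\theta/2$ around the nodes $u\in X$, each taken in its own tree, are disjoint. Each has length at least $\theta/2$.

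Let $Z$ be the following set of nodes in active trees: the ends of $J_i$, the nodes of $V(\mathcal P_{i+1})$, and at most $|X|/\ell^7$ further nodes whose removal leaves at most $\ell^7$ nodes of $X$ in each component. The further nodes are found greedily from the leaves. Then $|Z|\le2|X|/\ell^7$.

We build a new network. It contains $J_i$ and all inactive trees. For each $z\in Z$, it also contains the tree path from $z$ to a nearest node $u(z)\in X$, and the edge $e_{u(z)}$. Every component contains an inactive tree, so there are at most $p$ components.

A *link* is a tree path between two nodes of $Z$ with no inner node in $Z$. Adding all links would give one connected network for each part of $\mathcal P_{i+1}$, containing its nodes of $V(\mathcal P_{i+1})$. So at most $p$ links suffice for this, and we add only these.

The path from $z$ to $u(z)$ meets no ball other than $B_{u(z)}$, because $u(z)$ is nearest to all its points. A ball that is not of the form $B_{u(z)}$ avoids $Z$. Thus a link meets at most $\ell^7$ such balls. At least $|X|-|Z|-p\ell^7\ge|X|/2$ balls are therefore unused, and
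$$g_i\ge\theta|X|/4-|Z|\ell^6\theta\ge\theta|X|/8\ge\theta m/(72\ell).\qquad□$$

Let $\mathcal W$ be the compact convex set of weights $w\ge0$ with $w(\delta(S))\le|\delta_H(S)|$ for all $S$.

**Lemma 4.** *For every chain $\mathcal C$ of proper partitions there is $w_{\mathcal C}\in\mathcal W$ with the following property. Every $\mathcal P\in\mathcal C$ has a refinement $\mathcal P'\in\mathcal C$, possibly itself, such that $m(\mathcal P')\le2m(\mathcal P)$ and $w_{\mathcal C}$ dominates $\omega$ times a convex combination of groupings for $\mathcal P'$.*

**Proof:** For each $j$, select the finest member with $2^j\le m(\mathcal P)<2^{j+1}$, if there is one. Split the selected partitions by the residue of $j$ modulo $\lceil9\log_2\ell\rceil+1$, and apply Lemma 3 to each class. For every metric $d$, the selected partitions thus have groupings of total length $O(\ell^{-5}\log\ell)\,d(E)\le d(E)/\omega$.

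Form all sums of one grouping per selected partition, multiply them by $\omega$, and take the convex hull. Suppose it misses $\mathcal W$. By Farkas' lemma, there are multipliers $y_S\ge0$ with $\sum_Sy_Sw(\delta(S))>\sum_Sy_S|\delta_H(S)|$ on the whole hull. By compactness, we may take all $y_S$ positive. The corresponding combination of cut metrics contradicts the bound above. □

### 4.2 From Groupings to Small Resistances

Call a weight vector $w'$ *dense* if $R_{w'}(g)\le1$ for every pair $g$ in its support. The pointwise maximum of dense vectors is dense. An edge $e\in E$ is *good for $w$* if $R_{H+w'}(e)\le14\ell^{-1/2}$ for some dense $w'\le w$.

**Lemma 5.** *Let $E'$ be a set of $m$ edges of $H$, and let $W$ be a set of at most $4m$ nodes. Let $\Gamma$ be a random forest with nodes in $W$ that contains all ends of $E'$ and has at most $2m/\ell$ components. If $w\ge\omega\,\mathbb E\Gamma$, then at least $(1-\ell^{-1/2})m$ edges of $E'$ are good for $w$.*

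**Proof:** The vector $\omega\mathbb E\Gamma$ has total weight at most $4\omega m$. Deleting pairs of total weight at most $\omega m/\ell$ makes it dense: either delete everything, or apply (F3) with $\gamma=1/(4\ell)$. Call the result $w'=\omega\mathbb E\Gamma'$, where $\Gamma'$ is $\Gamma$ without the deleted pairs. The number $a$ of components of $\Gamma'$ has mean at most $3m/\ell$.

Fix $\Gamma'$ and put $L=L_{E'}+\omega L_{\Gamma'}$. Traverse each tree depth-first. List every step, and list each of the $2m$ edge ends of $E'$ when its node is first reached. The lists have at most $10m$ items in total. Cut them into at most $a+10m/\ell$ blocks of at most $\ell$ items.

Suppose $f\in\mathbb R^U$ vanishes at the starting node of each block. Applying Cauchy–Schwarz within the blocks gives
$$f^TL_{E'}f\le2\sum_{\text{edge ends }u}f(u)^2\le4\ell^2f^TL_{\Gamma'}f\le f^TLf/\ell .$$
The matrix $L^{+/2}L_{E'}L^{+/2}$ has rank at most $m$ and eigenvalues in $[0,1]$. By the last inequality, at most $a+10m/\ell$ of them exceed $1/\ell$. Its trace is the sum of the resistances of the edges of $E'$, and this is thus at most $a+11m/\ell$.

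Convexity and monotonicity give $\sum_{e\in E'}R_{H+w'}(e)\le14m/\ell$. Markov's inequality finishes the proof. □

**Proof of Theorem 3:** Let $\zeta$ have weight $|U|^{-2}$ on every pair, so that $\zeta\in\mathcal W$. For $w\in\mathcal W$, let $\theta_e(w)$ be the infimum of those $\theta\in[0,1]$ for which $e$ is good for $w+\theta\zeta$, or 1 if there is none. Goodness is monotone in $w$, so $\theta_e$ is Lipschitz continuous.

Put $F_\theta(w)=\{e\mid\theta_e(w)<\theta\}$. Let $\lambda_{\mathcal P}(w)$ be the measure of the set of $\theta\in(0,1)$ with $\mathcal P(F_\theta(w))=\mathcal P$. These functions are continuous, and their maximum $\lambda(w)$ is positive. For $\tau\ge0$, the proper partitions with $\lambda_{\mathcal P}(w)>\tau$ form a chain $\mathcal C_\tau(w)$. Hence
$$w\ \mapsto\ \frac1{\lambda(w)}\int_0^{\lambda(w)}w_{\mathcal C_\tau(w)}\,d\tau$$
maps $\mathcal W$ continuously into itself. Let $w$ be a Brouwer fixed point. Choose $\mathcal P=\mathcal P(F_\theta(w))$ with $\lambda_{\mathcal P}(w)=\lambda(w)$.

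Suppose $\mathcal P$ has $p\ge2$ parts. Then it belongs to $\mathcal C_\tau(w)$ for all $\tau<\lambda(w)$. Its refinements from Lemma 4 all lie in the chain $\mathcal C_0(w)$. Let $W=V(\mathcal P')$ for the finest of them. By Lemma 5, at least $(1-\ell^{-1/2})r(p-1)\ge q(p-1)$ crossing edges are good for $w$. They belong to $F_\theta(w)$, contrary to (F1).

So $F_\theta(w)$ is $q$-packed. Its edges are all good for $w+\zeta$, and they have a common dense witness $w'\le w+\zeta$.

Round each $w'_g$ randomly and without bias to a neighbouring multiple of $1/64$. The variance is at most $w'_g/64$. The vectors $u_g=L_{w'}^{+/2}b_g$, for $g$ in the support, have norm at most 1. By (F4), some outcome $w''$ satisfies $\frac12L_{w'}\preceq L_{w''}\preceq\frac32L_{w'}$. This $w''$ has the stated properties. □

## 5 Rounding on Directed Graphs

### 5.1 Balanced Bases

The next lemma is the Komlós bound under a matroid constraint; see [4] for discrepancy problems of this type. The proof is the spectral argument of [10], carried out inside a face of the base polytope.

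**Lemma 6.** *There is a constant $C_0$ with the following property. Let the columns of a matrix $A$ have Euclidean norm at most 1. Then every point $y^0$ of a matroid base polytope is a convex combination of bases $z$ with $\|A(z-y^0)\|_\infty\le C_0$.*

**Proof:** By separation, it suffices to find, for each vector $c$, such a base with $c^Tz\le c^Ty^0$. After adding the negated rows and rescaling, we need only upper bounds on the rows $a_i$. Let $n$ now be the number of columns, and put
$$\mu=4\sqrt{320},\quad\tau=(336\mu)^{-2},\quad\lambda=\tau^2/80,\quad\beta=13\mu+(320/\lambda)^{1/4},\quad\nu=\lambda/(8n).$$

We maintain a point $y$ of the polytope with $c^Ty=c^Ty^0$. Let $N$ be its set of fractional coordinates. Each row is *large* or *small* and has a set $N_i\subseteq N$, with $N_i=N$ for large rows. Let $p_i\in\mathbb R^N$ have entries $a_{ij}^2$ on $N_i$ and 0 elsewhere, and let $m_i=\|p_i\|_1$. A small row also has a number $k_i$ and a slack
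$$\sigma_i=k_i-\sum_{j\in N_i}a_{ij}y_j-\mu q_i,\qquad q_i=\Big(\sum_{j\in N_i}a_{ij}^2(1+y_j-y_j^2)\Big)^{1/2}.$$
Note that $\sqrt{m_i}\le q_i\le2\sqrt{m_i}$. Define
$$W_0=\sum_{i\text{ small}}\sigma_i^{-4}p_ip_i^T,\qquad W=W_0+\frac\lambda8\sum_{i\text{ large}}\mathrm{diag}(p_i)+\nu\mathbf 1\mathbf 1^T,$$
so that $0\preceq W-W_0\preceq(\lambda/4)I$. We keep three invariants.

1. Large rows satisfy $a_i^T(y-y^0)=0$.
2. Small rows satisfy $\sigma_i>0$. They also satisfy $a_i^T(z-y^0)\le\beta-k_i+\sum_{j\in N_i}a_{ij}z_j$ for all $z\in[0,1]^n$ that agree with $y$ outside $N$.
3. The top eigenvalue $\Lambda$ of $W$ is at most $\lambda+\nu\|y\|^2$, and hence at most $2\lambda$.

Initially $y=y^0$ and all rows are large.

*Clean-up.* We apply the following rules as long as possible.

- If $y_j$ is integral, remove $j$ from $N$ and from all $N_i$. Subtract $a_{ij}y_j$ from $k_i$ in each small row that loses $j$.
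- If a large row has $m_i\le40$, make it small, with $k_i=\beta+\sum_{j\in N}a_{ij}y_j$. Then $\sigma_i^4\ge320/\lambda$. Since $p_ip_i^T\preceq m_i\,\mathrm{diag}(p_i)$, the matrix $W$ does not increase in the semidefinite order.
- If a small row has $j\in N_i$ with $a_{ij}^2>m_i/320$, remove $j$ from $N_i$ and subtract $\max(a_{ij},0)$ from $k_i$. The slack does not decrease, because $\mu q_i$ drops by at least $\mu a_{ij}^2/(4\sqrt{m_i})\ge|a_{ij}|$.

The first and third rules only delete or decrease entries of the non-negative matrix $W$. So all three rules preserve the invariants.

Let $\Phi$ be the smallest face containing $y$. If $|N|\le12$, choose a vertex $z$ of $\Phi$ with $c^Tz\le c^Ty$. The invariants give $a_i^T(z-y^0)\le\beta+12$, and we are done.

*Progress.* Otherwise, keep $N$ and the row data fixed. Maximize $\|y\|^2$ over the points of $\Phi$ that satisfy the invariants and $c^Ty=c^Ty^0$. This set is compact, since Invariant 3 keeps every non-constant slack away from zero. We show that the maximizer lies on a proper face of $\Phi$. Repeating the two steps then proves the lemma.

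Suppose the maximizer $y$ lies in the relative interior. We have $\dim\Phi\ge|N|/2$. Indeed, the tight rank constraints are spanned by a chain, and each difference of the chain that meets $N$ contains at least two fractional coordinates.

Consider directions $h$ in $\Phi$ that are orthogonal to $c$ and to the at most $|N|/40$ large rows. If Invariant 3 is strict, a small step along $h$ or $-h$ contradicts maximality. So it is tight, and $\Lambda\ge\lambda$. As $W$ is positive, $\Lambda$ is a simple eigenvalue. Let $v$ be its unit eigenvector, and let primes denote derivatives along $h$. Note that
$$\sum_{i\text{ small}}\sigma_i^{-4}m_i^2=\mathbf 1^TW_0\mathbf 1\le2\lambda|N|.$$
We impose three further kinds of linear conditions on $h$.

- Require $\sigma_i'=0$ for every *critical* row, that is, every small row with $m_i>\tau\sigma_i^2$. There are at most $|N|/40$ of them.
- Require $u^TW'v=0$ for the other members $u$ of an orthonormal eigenbasis whose eigenvalues exceed $\Lambda/2$. By the third rule, $\mathrm{tr}\,W_0\le2\lambda|N|/320$. So at most $|N|/40$ eigenvalues of $W_0$ exceed $\lambda/4$, and this bounds the number of such $u$.
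- Require $(\Lambda-\nu\|y\|^2)'=0$.

A space of dimension at least $|N|/4$ remains. Put $\alpha_i=\sigma_i^{-6}(p_i^Tv)^2$. Since $W_0\preceq\Lambda I$, we have $\|W'v\|^2\le16\Lambda\sum_i\alpha_i\sigma_i'^2$. The second-order perturbation formula gives
$$\Lambda''\le v^TW''v+\frac4\Lambda\|W'v\|^2\le\sum_{i\text{ small}}\alpha_i\,(84\sigma_i'^2-4\sigma_i\sigma_i'').$$

Rows with $m_i=0$ contribute nothing. For the others, differentiation gives $\sigma_i''\ge(\mu/q_i)\sum_{j\in N_i}a_{ij}^2h_j^2$ and $\sigma_i'=g_i^Th$, where $g_i$ is supported on $N_i$ and $|g_{ij}|\le\mu|a_{ij}|$. Critical rows therefore contribute at most 0. The remaining rows have $q_i\le2\sqrt\tau\sigma_i$, and so $4\sigma_i\sigma_i''\ge672\sum_jg_{ij}^2h_j^2$.

Let $Y=\sum\alpha_ig_ig_i^T$, summed over these remaining rows. Then
$$\Lambda''\le84\,h^T(Y-8\,\mathrm{diag}\,Y)h .$$
Scaling the non-zero diagonal entries of $Y$ to 1 and taking the trace shows that this form has at most $|N|/8$ positive eigenvalues. So some permitted $h\ne0$ has $\Lambda''\le0$. Along this $h$, the function $\Lambda-\nu\|y\|^2$ has a strict local maximum at $y$. Small steps in both directions are thus feasible, and one of them increases $\|y\|^2$. This is a contradiction. □

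### 5.2 Halving an Eulerian Digraph

**Lemma 7.** *There is a constant $r_0$ with the following property. Let $H$ be an $r$-packed Eulerian digraph on at least two nodes, possibly with loops, where $r\ge r_0$. Put $\eta=r^{-1/50}$. Then $H$ has a random circulation $z$ with values in $\{0,1,2\}$ such that*

1. *its support is $\lceil(\frac12-\eta)r\rceil$-packed on all nodes of $H$,*
2. *$z(v)\le(\frac12+\eta)\deg^+(v)$ for all nodes $v$, and*
3. *$\frac12\le\mathbb Ez(e)\le\frac12+\eta$ for all arcs $e$.*

**Proof:** Apply Theorem 3 to the underlying loopless graph. Let $F$ be a union of $q$ disjoint spanning trees whose edges have resistance at most $\rho=28\ell^{-1/2}$. Let $L$ be the Laplacian of $H+w$, and orient $b_e$ as the arc $e$. The unions of $q/2$ disjoint spanning trees in $F$ are the bases of a matroid, and $\frac12\mathbf 1_F$ is the average of two of them.

Define a matrix with a column for each $e\in F$. For each pair $g$ in the support of $H+w$, it has a row with entries $b_g^TL^+b_e/(16\sqrt\rho)$. For each node $v$, it has a row with entry $\frac12$ on the arcs leaving $v$. All positive weights are at least $1/64$, so $\sum_g(b_g^TL^+b_e)^2\le64\rho$. Thus the columns have norm at most 1.

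Lemma 6 gives a random base $F'$. Put $u=\mathbf 1_{F'}-\frac12\mathbf 1_F$ and $\varphi=L^+\sum_eu_eb_e$. Then
$$\mathbb Eu=0,\qquad|u(\delta^+(v))|\le2C_0,\qquad|b_g^T\varphi|\le16C_0\sqrt\rho .$$
With $\xi=64C_0\sqrt\rho$, every node set $S$ satisfies
$$|u(\delta^+(S))-u(\delta^-(S))|=|\mathbf 1_S^TL\varphi|\le\xi\,|\delta_H(S)| .$$
By the max-flow min-cut theorem, some arc vector $f$ with entries in $[-\xi,\xi]$ has the same net outflow as $u$ at every node. Since $H$ is Eulerian,
$$\tilde z=(\tfrac12+\xi)\mathbf 1+u-f$$
is a circulation. It satisfies $\mathbf 1_{F'}\le\tilde z\le1+2\xi$ and $\tilde z(v)\le(\frac12+2\xi)\deg^+(v)+2C_0$. Its mean on each arc lies in $[\frac12,\frac12+2\xi]$.

By flow integrality, $\tilde z$ is a convex combination of integral circulations that round every arc value and every node value up or down. Draw $z$ from this combination. Its support contains $F'$. The claims follow for large $r$, because $\xi=O(r^{-1/40})$ and $\deg^+(v)\ge r/2$. □

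### 5.3 Nodes That Must Be Visited

**Theorem 4.** *There is a constant $\kappa\ge1$ with the following property. Let $T$ be a set of at least two nodes. Let $x$ be a rational circulation with $x(\delta^+(S))\ge1$ for all sets $S$ that separate $T$. Let $x'$ be a non-negative rational combination of simple cycles that meet $T$. Then there is a random closed path $Z$ through all of $T$ such that*
$$Z(v)\le\kappa\max\{1,x(v)+x'(v)\}\ \text{ for all }v,\qquad x'\le\mathbb EZ\le\kappa(x+x').$$

**Proof:** We maintain a set $U\supseteq T$ of *hubs* and a multiset of *routes*. A route is either a simple path between two hubs with no inner hub, or a simple cycle with exactly one hub. The routes are the arcs of an $r$-packed Eulerian digraph $H$ on $U$. Their sum is a circulation $Z$ in the original graph.

To start, choose an integer $K\ge r_0$ that clears all denominators, and let $U=T$. Split off the nodes outside $T$ in $Kx$. Discard loops, and shorten the resulting paths to simple ones. By (F2), the underlying graph is $2K$-edge-connected, so it is $K$-packed by (F1). Add the cycles of $Kx'$, cut at $T$. Now $r=K$ and $Kx'\le Z\le K(x+x')$. While $r\ge r_0$, we perform two steps.

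First, as long as some non-hub $v$ lies on at least $r$ routes, make it a hub and cut these routes at $v$. This leaves $Z$ unchanged, and $H$ remains $r$-packed by (F1). Indeed, cutting routes never lowers the number of crossings. If $\{v\}$ is a part of its own, then each route through $v$ adds at least one crossing.

Second, apply Lemma 7 and keep $z(e)$ copies of each route $e$. Replace $r$ by $r'=\lceil(\frac12-\eta)r\rceil$. We may assume that $r/4\le r'\le r/2$.

Let $b(v)=\max\{1,x(v)+x'(v)\}$. We claim that $Z(v)\le8\gamma r\,b(v)$ throughout, where $\gamma$ is the product of the factors $(1+2\eta)/(1-2\eta)$ over the rounds so far. For hubs this follows from Lemma 7. A non-hub lies on fewer than $r$ routes before the second step, and hence on at most $2r\le8r'$ afterwards.

The values of $r$ decrease geometrically, so $\gamma$ is bounded by an absolute constant. At the end, $1\le r<r_0$. Thus $H$ is connected and $Z(v)\le8\gamma r_0b(v)$.

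The number $h$ of rounds is determined by $K$. In expectation, each round multiplies the value of each arc by a factor between $\frac12$ and $\frac12+\eta$. Since $2^{-h}\ge1/K$ and $\prod(\frac12+\eta)\le\gamma r_0/K$, the bounds on $\mathbb EZ$ follow. □

### 5.4 Nodes That May Be Visited

We now turn to Theorem 1. We apply Theorem 4 once for each scale of $x$, starting with the smallest values. The number of scales is unbounded, so we cannot simply add up the results. Instead, we select pieces so that every node is used on at most two scales.

Let $M=\lceil(16\kappa^2)^{1/\varepsilon}\rceil$, and define
$$T_j=\{v\mid2M^jx(v)\ge1\},\qquad b_j(v)=\max\{1,2M^jx(v)\}.$$
Then $s,t\in T_0$. Choose $J$ so that $T_J$ contains all nodes with $x(v)>0$.

We draw closed paths $Z_J,Z_{J-1},\dots,Z_0$ in this order. For $j\ge1$, decompose $Z_j$ into simple cycles. Let $Z_j^+$ be the sum of the cycles that meet $T_{j-1}$, and let $Z_j^-$ be the sum of the others. Put $Z_{J+1}^+=0$. We obtain $Z_j$ from Theorem 4, applied to the set $T_j$, the circulation $2M^jx$, and $x'=Z_{j+1}^+/(4\kappa M)$. The cut condition holds because $x\in Q$. Since $b_{j+1}\le Mb_j$, induction gives
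$$Z_j(v)\le2\kappa b_j(v),\qquad\mathbb EZ_j\le4\kappa M^jx .$$
In particular, $Z_0$ and each $Z_j^-$ visit every node at most $2\kappa M$ times.

For $j\ge1$, every component of $Z_j^-$ contains a node of $Z_j^+$, because $Z_j$ is connected and contains $s$. Fix one such node, and call it the *port* of every node in the component. A node of $Z_j$ outside $Z_j^-$ is its own port.

Condition on all choices up to $Z_j$. A port $u$ then lies on $Z_{j-1}$ with probability at least
$$p=1/(8\kappa^2M).$$
This is clear if $u\in T_{j-1}$. Otherwise $Z_{j-1}(u)$ is at most $2\kappa$ and has mean at least $1/(4\kappa M)$. Say that $u$ is *passed on* if it lies on $Z_{j-1}$ and an additional coin comes up heads. We bias the coin so that the conditional probability of being passed on is exactly $p$.

All nodes of $Z_0$ are *live on level* 0. A node of $Z_j$ is *live on level* $j$ if its port is passed on and is live on level $j-1$. Given the choices up to $Z_j$, each node of $Z_j$ is thus live with probability exactly $p^j$.

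Finally, draw independent fair bits $\sigma_1,\dots,\sigma_J$. Put $R_0=Z_0$, and define $R_1,\dots,R_J$ in this order. If $\sigma_j=0$, then $R_j=0$. If $\sigma_j=1$, then $R_j$ is the sum of those components of $Z_j^-$ whose nodes are live on level $j$ and that meet *exactly one* of $R_0,\dots,R_{j-1}$.

**Lemma 8.** *Fix all choices except the bits. If a node set $X$ contains a node that is live on level $j$, then for some values of $\sigma_1,\dots,\sigma_j$, exactly one of $R_0,\dots,R_j$ meets $X$.*

**Proof:** The case $j=0$ is clear. Let $j\ge1$, and let $v\in X$ be live on level $j$. Let $C$ be the component of $Z_j^-$ that contains $v$, or $\{v\}$ if there is none. The set $X\cup C$ contains the port of $v$, which is live on level $j-1$. By induction, we can choose $\sigma_1,\dots,\sigma_{j-1}$ so that exactly one $R_i$ with $i<j$ meets $X\cup C$.

If this $R_i$ meets $X$, set $\sigma_j=0$. Otherwise it meets $C$, and $C$ is a component of $Z_j^-$. Set $\sigma_j=1$. Then $C$ belongs to $R_j$, and $R_j$ is the only one of $R_0,\dots,R_j$ that meets $X$. □

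**Proof of Theorem 1:** The circulation $R=\sum_jR_j$ is connected and contains $s$. No node lies on three of the $R_j$, since the third component through it would have been rejected. So $R$ is $4\kappa M$-simple. Moreover,
$$\mathbb ER\le\sum_jp^j\,\mathbb EZ_j\le4\kappa x\sum_j(pM)^j\le8\kappa x .$$

Nodes with $x(v)\ge\frac12$ always lie on $R_0$. For any other node with $x(v)>0$, let $j\ge1$ be minimal with $v\in T_j$. Then $M^{-j}>x(v)/M$. By Lemma 8 with $X=\{v\}$ and by the choice of $M$,
$$\Pr[v\in R]\ge(p/2)^j\ge M^{-j(1+\varepsilon)}\ge x(v)^{1+\varepsilon}/M^2 .$$

Take the sum of $2M^2$ independent copies of $R$. It is connected, because all copies contain $s$. Since $1-e^{-2a}\ge a$ for $0\le a\le\frac12$, it contains $v$ with probability at least $x(v)^{1+\varepsilon}$. The theorem follows with $k=\lceil8\kappa M^3\rceil$. □

## 6 Conclusion

Table 1 lists what a solution $x$ of the cut relaxation certifies on an arbitrary digraph. In every row, the path is $k$-simple for a constant $k$, contains all required arcs, and avoids all forbidden arcs.

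| Path | Objective | Guarantee |
|---|---|---|
| $s$-$t$ path | costs $c\ge0$ | cost at most $k\,c^Tx$ |
| $s$-$t$ path | profits $\pi\ge0$, each collected once | profit at least $\pi^Tx/(km^\varepsilon)$ |
| closed path in $G^+$ | costs $c\ge0$ and profits $\pi\ge0$ | expected cost at most $k\,c^Tx$, expected profit at least $\sum_e\pi_ex(e)^{1+\varepsilon}$ |

**Table 1.** Guarantees behind relaxed $L_3$-consistency.

The filter itself only solves linear programs and takes polynomial time. The constants in its guarantees are very large, and our proof, which uses a fixed point, does not construct the supporting paths efficiently. For costs of mixed sign together with required arcs, our guarantee covers closed paths only. We also leave open whether Theorem 1 holds with $\varepsilon=0$ for some constant $k$.
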